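# Polynomial-Time Training of Tunable Quantum Neural Networks from Nearly the Fewest Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we show how to train a tunable quantum neural network in polynomial time from nearly as few quantum examples as information theory allows. The result holds under the uniform distribution for every architecture, that is, for every prescribed set of multi-controlled $\mathbf X$ gates. The number of examples is within logarithmic factors of what a computationally unbounded learner needs on the same architecture. For polynomials of fixed degree $d$ it is the optimal $O(n^{d-1})$, which answers a question of Arunachalam, Bravyi, Dutt and Yoder on binary phase states. The algorithm turns each control wire in turn into the read-out qubit and measures only quantities that are almost certain, so the same examples serve for every update. Global depolarising noise and independent label noise of constant rate cost only a constant factor.

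## 1 Introduction

Pham Ngoc and Wiklicky [1] introduced a quantum neural network with one tunable gate for each monomial of the algebraic normal form. Its training ends after at most $n+1$ updates, but each update consumes about $2^{2^n}$ copies of a state. They concluded by asking for conditions on the concept class, and for an algorithm, that make the number of quantum examples [2] as small as possible. If the learner must cope with every distribution, quantum examples save only a constant factor [3]. We therefore study the standard fixed distribution, the uniform one, where larger savings exist.

The best understood classes are the polynomials of degree $d$. Efficient learners with an optimal number of copies are known for $d=1$ [4] and $d=2$ [5, 6]. For fixed $d\ge3$, Arunachalam, Bravyi, Dutt and Yoder [7] proved that $\Theta(n^{d-1})$ copies are necessary and sufficient, using a measurement implemented in exponential time. Their polynomial-time algorithm takes $\Theta(n^d)$ copies, which is optimal when copies are measured one at a time. They asked whether the smaller number can be reached in polynomial time. Later works express the number of copies through a random walk [8, 9]. For a general set of gates with at most $d$ controls, Zhou and Leditzky [9] obtain a bound of about $2^d$ times the number of gates per wire, extending results on graph states [10]. Both [8] and [9] rely on the pretty good measurement, and to our knowledge the question of [7] has remained open.

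Here we answer it, and we treat all architectures at once. We attach to an architecture a combinatorial parameter $\kappa$, its load. If there are $s$ controls in total and at most $d$ per gate, our polynomial-time algorithm uses $O(\kappa\log 2s)$ examples. Every learner needs $\Omega(\kappa/d^2+2^d)$ examples, so efficiency costs at most logarithmic factors on any architecture. For degree $2\le d=o(\sqrt n)$, we learn a phase state from $(1+o(1))\binom n{d-1}$ copies in $n$ updates. For fixed $d$ the circuit has $O(n^{3d-2})$ gates, the same bound as for the algorithm of [7] that takes $n$ times as many copies.

Two ingredients are known. A Hadamard gate on one wire exposes a derivative of the target, as in [7], and the resulting triangular structure underlies the bound of [9]. A measurement with an almost certain outcome hardly disturbs the state [11], which has been used to recycle copies for hidden subgroups [12] and polar codes [13]. We combine the two by solving the linear system for a derivative in superposition, so that the sampled inputs are never observed. For general architectures this is not enough, because every wire may carry gates that cannot yet be resolved. We show that reading only the resolvable gates halves the remaining problem at each pass over the wires.

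## 2 The Load of an Architecture

Let $\mathbb B=\{0,1\}$. For $u,x\in\mathbb B^n$ we write $x^u=\prod_{i:u_i=1}x_i$, and we say that $x$ *triggers* $u$ if $x^u=1$. As in [1], the gate $\mathbf G_u$ is either the identity or the map $|x\rangle|q\rangle\mapsto|x\rangle|q\oplus x^u\rangle$. We identify this gate with $u$. The symbol $\log$ denotes the logarithm in base 2.

An *architecture* is a non-empty set $E\subseteq\mathbb B^n\setminus\{0\}$. Together with the uncontrolled gate, it expresses the functions
$$f(x)=c_0\oplus\bigoplus_{u\in E}c_ux^u .$$
The learner knows $E$, must find all the coefficients, and receives copies of the *example*
$$|\phi_f\rangle=2^{-n/2}\sum_{x}|x\rangle|f(x)\rangle .$$
We denote by $m^*$ the least number of examples from which some measurement identifies every such $f$ with probability at least $3/4$. We also consider the *phase state* $|\psi_f\rangle=2^{-n/2}\sum_x(-1)^{f(x)}|x\rangle$, in which $c_0$ is an unobservable sign.

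For a set $F$ of gates, let $F_i=\{u\in F\mid u_i=1\}$ be the gates controlled by wire $i$. Let $p(F)$ be the probability that a uniform input triggers at least one gate of $F$, and put
$$s(F)=\sum_i|F_i|,\qquad a(F)=\sum_i p(F_i).$$
Thus $s(F)$ counts the controls of $F$, and $a(F)$ is the expected number of wires that control a triggered gate of $F$. The *load* of $E$ is
$$\kappa=\max_{\varnothing\ne F\subseteq E}\frac{s(F)}{a(F)} .$$
Throughout, $s=s(E)$ and $d$ is the largest number of controls of a gate. Taking for $F$ a single gate gives $\kappa\ge2^d$.

**Example 2.1.** If all gates have one control, then $\kappa=2$. For the full network of [1] we have $\kappa=2^n$, because each $u$ triggers itself and so $|F_i|\le2^np(F_i)$. If $d$ is fixed, then $2^{-d}\le p(F_i)\le1/2$ whenever $F_i\neq\varnothing$. In that case $\kappa$ is, up to a constant factor, the largest number of gates per wire in a sub-network.

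We need two facts about interpolation. Write $\langle F\rangle$ for the linear span of the monomials $x^u$ with $u\in F$. The first fact is a form of the footprint bound [14].

**Lemma 2.1.** *Let $L$ and $J$ be disjoint sets of gates and $V$ a subspace of $\langle L\rangle$. There is $L'\subseteq L$ with $|L'|=\dim V$ such that, for uniform $x$,*
$$\Pr\big[x\text{ triggers no gate of }J\text{, and }g(x)=1\text{ for some }g\in V\big]\ \ge\ p(L'\cup J)-p(J).$$

*Proof.* See Appendix A. ∎

We say that a list of points *determines $u$ within $A$* if every function of $\langle A\rangle$ that vanishes at these points has $c_u=0$. The values of any function of $\langle A\rangle$ at the points then fix its coefficient $c_u$. Gaussian elimination checks this property and finds the coefficient.

**Lemma 2.2.** *For every $A\subseteq E$ there is $J\subseteq A$ with $p(J)\le|A|/(2\kappa)$ and the following property. Except with probability at most $|A|e^{-m/(2\kappa)}$, a list of $m$ independent uniform points determines every gate of $A\setminus J$ within $A$.*

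*Proof.* Choose $J\subseteq A$ maximising $|J|-2\kappa\,p(J)$, and let $L=A\setminus J$. Comparing $J$ with $\varnothing$ gives $p(J)\le|J|/(2\kappa)$. Comparing it with $L'\cup J$ gives
$$p(L'\cup J)-p(J)\ge\frac{|L'|}{2\kappa}\qquad\text{for all }L'\subseteq L .$$
Among the first $t$ points, keep those that trigger no gate of $J$. Let $V_t$ be the space of functions of $\langle L\rangle$ that vanish at the kept points. By Lemma 2.1, the next point lowers the dimension with probability at least $\dim V_t/(2\kappa)$. Hence
$$\Pr[V_m\ne0]\le\mathbb E\dim V_m\le|A|\Big(1-\frac1{2\kappa}\Big)^m .$$
Suppose that $V_m=0$, and that $g\oplus g'$ vanishes at all the points, with $g\in\langle L\rangle$ and $g'\in\langle J\rangle$. Since $g'$ vanishes at the kept points, so does $g$. Therefore $g=0$. ∎

## 3 From a Control Wire to a Read-out Qubit

For a wire $i$, write $f=x_ig\oplus g'$, where $g$ and $g'$ do not depend on $x_i$. The function $f_i=x_ig$ is the part of $f$ computed by the gates that wire $i$ controls. Let $\mathbf S_i$ apply a Hadamard gate to wire $i$ and to the read-out qubit, and then exchange these two qubits.

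**Lemma 3.1.** *For every $f$,*
$$\mathbf S_i|\phi_f\rangle=2^{-n/2}\sum_x(-1)^{x_ig'(x)}|x\rangle|f_i(x)\rangle .$$

*Proof.* Let $y$ denote the other $n-1$ input bits. The Hadamard gate on the read-out qubit gives
$$2^{-(n+1)/2}\sum_{y,t,b}(-1)^{b(tg(y)\oplus g'(y))}|y\rangle|t\rangle_i|b\rangle .$$
The one on wire $i$ then gives $2^{-n/2}\sum_{y,b}(-1)^{bg'(y)}|y\rangle|bg(y)\rangle_i|b\rangle$. It remains to exchange the two qubits and rename $b$ as $x_i$. ∎

Up to signs, an example of $f$ is thus also an example of $f_i$, for any wire we choose. Measuring it completely would commit us to one wire. The next lemma, a standard form of gentle measurement, lets us use all of them.

**Lemma 3.2.** *Let $\Phi$ be a unit vector and $P_1,\dots,P_T$ orthogonal projectors with $\|\Phi-P_t\Phi\|^2\le q_t$. Then*
$$|\langle\Phi|P_T\cdots P_1|\Phi\rangle|^2\ge1-2\sum_t\sqrt{q_t}.$$

*Proof.* We have $\Phi-P_T\cdots P_1\Phi=\sum_tP_T\cdots P_{t+1}(\Phi-P_t\Phi)$. This vector has norm at most $\eta=\sum_t\sqrt{q_t}$. The inner product therefore has modulus at least $1-\eta$, and its square is at least $1-2\eta$. ∎

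## 4 Learning Algorithm

A *plan* is a list $(i_1,L_1),\dots,(i_T,L_T)$ in which the sets $L_t$ partition $E$ and wire $i_t$ controls every gate of $L_t$. Update $t$ finds the coefficients of the gates in $L_t$. The gates on its wire that are still unknown at that time form the set
$$A_t=E_{i_t}\setminus(L_1\cup\dots\cup L_{t-1}).$$

Given $m$ labelled points $(x^{(j)},y^{(j)})$, consider the linear system over $\mathbb B$
$$\bigoplus_{u\in A_t}c_u\,(x^{(j)})^u=y^{(j)},\qquad j=1,\dots,m .$$
The classical function $\mathrm{solve}_t$ returns $(c_u)_{u\in L_t}$ if the system has a solution and the points determine every gate of $L_t$ within $A_t$. Otherwise it returns $\bot$. It has a reversible circuit of polynomial size.

> **Algorithm 1: Training along a plan**
>
> Start with $m$ examples and a network $\mathbf{TNN}$ whose gates are all the identity. For $t=1,\dots,T$:
>
> 1. Apply $\mathbf{TNN}$ and then $\mathbf S_{i_t}$ to each example.
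> 2. Compute $\mathrm{solve}_t$ reversibly on the $m$ registers, measure only its output, and uncompute.
> 3. Undo step 1.
> 4. If the output is $\bot$, stop and fail. Otherwise switch on $\mathbf G_u$ for each $u\in L_t$ with $c_u=1$.
>
> Finally apply $\mathbf{TNN}$ to one example, measure its read-out qubit, undo $\mathbf{TNN}$, and set $c_0$ to the result.

The plan is made beforehand by a classical simulation. This simulation uses no examples and does not need the value of $\kappa$. For a failure probability $0<\delta<1$, put
$$\varepsilon=\Big(\frac{\delta}{4s}\Big)^2,\qquad R=\Big\lceil\frac1\varepsilon\ln\frac{4s^2}{\delta}\Big\rceil .$$

> **Algorithm 2: Making a plan**
>
> Set $F\leftarrow E$. Repeat the following pass $\lfloor\log s\rfloor+1$ times. For each wire $i$ with $F_i\ne\varnothing$:
>
> 1. Draw $R$ independent lists of $m$ uniform points.
> 2. Let $L$ be the set of gates that every list determines within $F_i$.
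> 3. If $L\neq\varnothing$, append $(i,L)$ to the plan and set $F\leftarrow F\setminus L$.
>
> Fail if $F$ is not empty at the end.

### 4.1 Example

The following architecture shows why an update must be allowed to leave some gates of its wire for later. Let $d\ge3$ and $b=2^{d-1}$, and divide $n=(d-1)b$ wires into $b$ blocks of size $d-1$. For each block and each wire $j$ outside it, include the gate controlled by the block and by $j$. We call $j$ the extra wire of this gate.

Every wire controls all the $n-d+1$ gates built on its own block. These gates are triggered only when the block is all ones, which has probability $1/b$. Determining all the gates of any one wire therefore takes $\Omega(nb)=\Omega(n^2/\log n)$ points.

The load is much smaller. Suppose that $k_j$ gates of $F$ have extra wire $j$. Since $k_j\le b$,
$$p(F_j)\ge\tfrac12\big(1-(1-1/b)^{k_j}\big)\ge\frac{k_j}{4b}.$$
Hence $a(F)\ge|F|/(4b)$ and $\kappa\le4db\le6n$. By Theorem 4.1 below, $O(n\log n)$ examples suffice.

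### 4.2 Proof of Termination and Correctness of the Algorithm

For a given plan, let $q_t$ be the probability that $m$ uniform points fail to determine some gate of $L_t$ within $A_t$.

**Lemma 4.1.** *With probability at least $1-2\sum_t\sqrt{q_t}$, Algorithm 1 tunes the network to $f$ and the examples then pass the projective test onto their initial state $\Phi=|\phi_f\rangle^{\otimes m}$.*

*Proof.* Suppose that the outputs before update $t$ are correct. The network then computes a fixed function $h$, namely the part of $f$ on $L_1\cup\dots\cup L_{t-1}$. Steps 1 to 3 form a projective measurement on the examples. Let $P_t$ be its projector for the correct output.

We evaluate $P_t$ on the undisturbed state $\Phi$. The network maps $|\phi_f\rangle$ to $|\phi_{f\oplus h}\rangle$. By Lemma 3.1, step 1 produces a superposition of all lists of $m$ points, with amplitudes of equal modulus. The points are labelled by
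$$(f\oplus h)_{i_t}=\bigoplus_{u\in A_t}c_ux^u .$$
The true coefficients solve the system for every list, so the output is correct on every list that determines $L_t$. Hence $\|\Phi-P_t\Phi\|^2=q_t$.

After $T$ correct updates we have $f\oplus h=c_0$, so the projector $P_{T+1}$ for the correct final result fixes $\Phi$. The probability in the statement is at least $|\langle\Phi|P_{T+1}\cdots P_1|\Phi\rangle|^2$, and Lemma 3.2 applies. ∎

**Lemma 4.2.** *Let $m\ge2\kappa\ln(4s^3R/\delta)$. With probability at least $1-\delta/2$, Algorithm 2 returns a plan with $\sum_t\sqrt{q_t}\le\delta/4$.*

*Proof.* A pass examines at most $s$ pairs consisting of a wire and a gate on it. There are at most $s$ passes, so at most $s^2$ pairs are examined, in at most $s^2$ steps. Each step uses fresh randomness.

Suppose that a random list fails to determine an examined gate with probability more than $\varepsilon$. That gate enters $L$ with probability at most $e^{-\varepsilon R}\le\delta/(4s^2)$. Except with probability $\delta/4$, no such gate is ever selected. Then $q_t\le|L_t|\varepsilon$, and
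$$\sum_t\sqrt{q_t}\le|E|\sqrt\varepsilon\le\delta/4 .$$

We now prove termination. At each step, apply Lemma 2.2 to the current set $A=F_i$ to obtain a set $J$. Except with total probability $s^3Re^{-m/(2\kappa)}\le\delta/4$, every step removes all of $A\setminus J$. Assume that this happens, and let $F$ and $F'$ be the remaining sets before and after a pass. For each wire $i$, the set $F'_i$ is empty or contained in the set $J$ found on that wire. Hence $p(F'_i)\le|F_i|/(2\kappa)$. By the definition of the load,
$$s(F')\le\kappa\sum_ip(F'_i)\le\frac12\sum_i|F_i|=\frac{s(F)}2 .$$
After $\lfloor\log s\rfloor+1$ passes we have $s(F)<1$, so $F$ is empty. ∎

Since $R$ is polynomial in $s/\delta$, the two lemmas prove our main upper bound.

**Theorem 4.1.** *For every architecture, Algorithms 1 and 2 learn the target exactly, with probability at least $1-\delta$, from*
$$m=O\big(\kappa\log(2s/\delta)\big)$$
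*examples. The running time is polynomial in $n$, $s$, $m$ and $1/\delta$.*

The same holds for phase states, apart from $c_0$. In that case the learnt gates are applied as multi-controlled $\mathbf Z$ gates, and $\mathbf S_i$ is replaced by a Hadamard gate on wire $i$. In the notation of Section 3, this gate maps $|\psi_f\rangle$ to
$$2^{-(n-1)/2}\sum_y(-1)^{g'(y)}|y\rangle|g(y)\rangle_i .$$
We obtain values of $f_i$ at points that are uniform subject to $x_i=1$. Points with $x_i=0$ only contribute empty equations, so this conditioning cannot increase $q_t$.

## 5 Optimality of the Number of Examples

We now show that the load also constrains learners of unlimited power. We use Holevo's bound [15]: the information that a measurement gives about the label of a pure state is at most the von Neumann entropy of the average state.

**Lemma 5.1.** *Let $F\subseteq E$, and let $\rho$ be the average of $|\phi_f\rangle\langle\phi_f|$ over uniform $f\in\langle F\rangle$. Then $S(\rho)\le2d\,a(F)$.*

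*Proof.* Let $(x,b)$ be uniform in $\mathbb B^{n+1}$ and $Z=(bx^u)_{u\in F}$. A Hadamard gate on the read-out qubit maps $|\phi_f\rangle$ to
$$2^{-(n+1)/2}\sum_{x,b}(-1)^{bf(x)}|x,b\rangle=\sum_z(-1)^{c\cdot z}\sqrt{\Pr[Z=z]}\;|e_z\rangle ,$$
where $|e_z\rangle$ is the uniform superposition of the pairs with $Z=z$. These vectors are orthonormal, and averaging over $c$ removes the cross terms. Thus $S(\rho)$ is the Shannon entropy $H(Z)$.

Let $U$ be the set of wires that control some gate $u\in F$ with $Z_u=1$. Then $Z_u=1$ exactly when all the controls of $u$ lie in $U$, so $U$ determines $Z$. Wire $i$ belongs to $U$ with probability $\pi_i=p(F_i)/2$, which is either zero or at least $2^{-d-1}$. A bit of mean $\pi$ has entropy at most $\pi\log(e/\pi)$. Therefore
$$H(Z)\le H(U)\le\sum_i\frac{p(F_i)}2\,(d+1+\log e)\le2d\,a(F).\qquad∎$$

**Theorem 5.1.** *For every architecture, $m^*\ge\kappa/(12d^2)$ and $m^*\ge2^d/8$.*

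*Proof.* Let $F$ attain the load, and draw $f$ uniformly from $\langle F\rangle$. Let $h_2$ be the binary entropy. By Fano's inequality, a learner with error at most $1/4$ obtains at least
$$|F|-h_2(1/4)-\tfrac14\log(2^{|F|}-1)\ \ge\ |F|/6$$
bits of information about $f$. By Holevo's bound, subadditivity and Lemma 5.1, it obtains at most $2d\,a(F)\,m^*$ bits. Since $|F|\ge s(F)/d$, the first inequality follows.

For the second, take a gate $u$ with $d$ controls. The examples of $0$ and $x^u$ have inner product $1-2^{-d}$. Telling them apart with probability $3/4$ requires trace distance at least $1/2$. Hence
$$\tfrac14\le1-(1-2^{-d})^{2m^*}\le2m^*2^{-d}.\qquad∎$$

The second inequality gives $d\le3+\log m^*$. Together with Theorem 4.1, this compares our algorithm with the best possible learner on each architecture separately.

**Corollary 5.1.** *Every architecture can be trained, with success probability at least $3/4$, from*
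$$O\big(m^*\log^2(2m^*)\log(2s)\big)$$
*examples, in time polynomial in $n$, $s$ and $m^*$.*

## 6 Networks of Bounded Degree

When $d$ is small, a simpler plan removes the logarithmic factors.

**Theorem 6.1.** *Every architecture can be trained with probability at least $1-\delta$, in at most $n$ updates, from $m=\lceil2^d(\kappa+\ln(4n^2/\delta^2))\rceil$ examples. The time is polynomial in $n$, $s$ and $m$. For fixed $d$, we have $m=O(m^*+\log(n/\delta))$.*

*Proof.* Let $F$ be the set of remaining gates. Choose a wire for which $|F_i|$ is non-zero and as small as possible, and take $L_t=F_i$. Since $s(F)\le\kappa\,a(F)$, we have $|F_i|\le\kappa$. By Lemma 2.1, a non-zero function of $\langle F_i\rangle$ equals $1$ with probability at least $2^{-d}$. A union bound gives
$$q_t\le2^\kappa e^{-m2^{-d}}\le\delta^2/(4n^2).$$
Each wire is used at most once, so Lemma 4.1 gives the success probability. The last assertion follows from Theorem 5.1. ∎

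Now let $E$ contain all gates with at most $d$ controls. Each wire then carries $N=\sum_{k<d}\binom{n-1}k$ gates. Abbe, Shpilka and Wigderson [16] showed that $(1+o(1))N$ random points suffice to interpolate a low-degree polynomial with $N$ coefficients. We need a version with an explicit failure probability.

**Lemma 6.1.** *Let $2\le d=o(\sqrt n)$ and $\beta\in\{1/2,1\}$. Draw independent points with independent coordinates, where $x_i=1$ with probability $\beta$ and the other coordinates are uniform. Then $(1+o(1))N/\beta$ points determine every gate of $E_i$ within $E_i$, except with probability $n^{-4}$.*

*Proof.* See Appendix A. ∎

**Theorem 6.2.** *Let $2\le d=o(\sqrt n)$. For large $n$, a polynomial of degree at most $d$ can be learnt up to its constant term, with probability at least $1-2/n$, from*
$$m=(1+o(1))\binom n{d-1}$$
*copies of its phase state. It can be learnt entirely from twice as many examples. The algorithm makes $n$ updates and uses $O(nm^3)$ Hadamard, NOT, CNOT and Toffoli gates.*

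*Proof.* Visit the wires in order and take $L_t=A_t$. We have $A_t\subseteq E_{i_t}$ and $N=(1+o(1))\binom n{d-1}$. Lemma 6.1, with $\beta=1$ for phase states and $\beta=1/2$ for examples, gives $q_t\le n^{-4}$. By Lemma 4.1, the failure probability is at most $2/n$.

In each update, applying the network to all copies costs $O(mnN)$ gates. Forming the linear system costs $O(mdN)$ gates, and Gaussian elimination costs $O(mN^2)$. Since $d\le n\le N\le m$, each update costs $O(m^3)$ gates. ∎

For fixed $d$ this gives $O(n^{d-1})$ copies and $O(n^{3d-2})$ gates, which answers the question of [7] for binary phase states. A phase state has $n$ qubits and there are at least $\binom nd$ coefficients. By Holevo's bound, any learner whose error tends to zero needs $(1-o(1))\binom n{d-1}/d$ copies. Our leading constant is therefore within a factor $d$ of the best possible.

## 7 Training from Noisy Examples

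Gaussian elimination does not tolerate wrong labels, and learning from noisy classical examples contains the problem of learning parities with noise. Quantum examples, however, can be cleaned before training. This is purity amplification [17, 18], and we claim no novelty for it. We include a short proof of the form we need, in which all the output copies are simultaneously close to perfect.

**Lemma 7.1.** *Let a state $\rho$ have an eigenvector $|\phi\rangle$ with eigenvalue $\lambda$, and let all its other eigenvalues be at most $\lambda-\Delta$, where $\lambda$ and $\Delta>0$ are known. From $M=O(m/(\lambda\Delta^2))$ copies of $\rho$, one can produce a state within trace distance $1/8$ of $|\phi\rangle^{\otimes m}$. The time is polynomial in $M$ and the number of qubits.*

*Proof.* See Appendix A. ∎

**Theorem 7.1.** *Suppose that the examples are corrupted independently of each other, in one of two ways:*

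1. *each example is replaced by the maximally mixed state with probability $\nu<1$;*
2. *in each example, the label of each input is flipped independently with probability $\nu<1/2$, as in [19].*

*For known constant $\nu$, Theorems 4.1, 6.1 and 6.2 give polynomial-time learners with success probability at least $3/4$ that use only a constant factor more examples.*

*Proof.* In the first case, Lemma 7.1 applies to $|\phi_f\rangle$ with $\lambda\ge\Delta=1-\nu$.

In the second case, apply a Hadamard gate to the read-out qubit and measure it. The result is $1$ with probability $1/2$. The flips multiply each off-diagonal entry of the remaining state by $\Delta=(1-2\nu)^2$, so this state is
$$\Delta\,|\psi_f\rangle\langle\psi_f|+(1-\Delta)\,\mathbf I/2^n .$$
Lemma 7.1 applies to it. A constant factor more examples provides enough such states except with probability $1/32$. Once the other coefficients are known, a majority vote on $O(1/\Delta)$ measured examples finds $c_0$ except with probability $1/32$.

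In both cases we run the noiseless algorithm with failure probability at most $1/16$. The total failure probability is at most $1/8+1/16+2/32=1/4$. ∎

## 8 Conclusion

We have shown that, under the uniform distribution, no tunable quantum neural network has more than a polylogarithmic gap between the examples needed in principle and those needed for efficient training. Both numbers are governed by the load of the architecture. For polynomials of fixed degree the gap is a constant. The saving over classical examples comes from using every wire as a read-out qubit on the same copies.

The result has limits. The learner must know which gates are available, so we do not obtain an efficient learner for a few unknown gates among all $2^n$. Lemma 3.1 uses the uniform distribution, and our lower bound concerns exact learning, so approximate learning may need fewer examples. We also leave open whether a polynomial-time algorithm can remove the factor $d$ between Theorem 6.2 and Holevo's bound.

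## A Proofs

**Proof of Lemma 2.1.** Order the elements of $\mathbb B^n$ as binary integers. Let $L'$ be the set of largest monomials of the non-zero functions of $V$. Gaussian elimination gives $|L'|=\dim V$. Let $\Omega$ be the set of points that trigger no gate of $J$ and at which all of $V$ vanishes.

Consider a monomial $x^w$ as a function on $\Omega$. If $w$ triggers a gate of $J$, then $x^w$ vanishes on $\Omega$. Suppose that $w$ triggers some $u\in L'$, and take $g\in V$ whose largest monomial is $x^u$. The function $x^{w-u}g$ vanishes on $\Omega$. It is the sum of $x^w$ and of monomials with exponents $(w-u)\vee u'$, where $u'<u$ and $\vee$ is the bitwise OR. As integers,
$$(w-u)\vee u'\le w-u+u'<w .$$
So $x^w$ equals a sum of smaller monomials on $\Omega$.

By induction on $w$, the functions on $\Omega$ are spanned by the monomials $x^w$ for which $w$ triggers no gate of $L'\cup J$. Comparing dimensions gives $|\Omega|\le2^n(1-p(L'\cup J))$. The probability in the statement equals $1-p(J)-2^{-n}|\Omega|$, which proves the bound. ∎

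**Proof of Lemma 6.1.** Let $r=d-1$ and $k=\lfloor(n-1)/(4r)\rfloor$. Let $\theta=1-o(1)$ be the probability that at least a quarter of $n-1$ uniform bits equal $1$.

We first show that every $L'\subseteq E_i$ of size $j\ge1$ satisfies
$$2p(L')\ge\max\Big\{2^{-r},\ \theta\,\frac{kj}{N+kj}\Big\}.\tag{1}$$
The left side is the probability of triggering $L'$ given $x_i=1$. A single gate gives the first bound.

For the second, draw $k$ independent uniform gates from $E_i$. Apart from wire $i$, they use at most $(n-1)/4$ wires. For any integer $\ell$ between $(n-1)/4$ and $n-1$, complete these wires at random to a set of $\ell$ wires other than $i$. By symmetry this set is uniform among such sets. Together with wire $i$, it triggers $L'$ with probability at least
$$1-(1-j/N)^k\ge\frac{kj}{N+kj}.$$
Averaging over $\ell$ proves (1).

Let $w_j$ be $\beta$ times the right side of (1). Suppose that the functions of $\langle E_i\rangle$ vanishing at the points drawn so far form a space of dimension $j$. All of them vanish when $x_i=0$. By Lemma 2.1 with $J=\varnothing$, the next point therefore lowers the dimension with probability at least $w_j$. The number of points needed is thus stochastically dominated by a sum $T$ of independent geometric variables with parameters $w_1,\dots,w_N$. Its mean $\mu$ satisfies
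$$\beta\theta\mu\le N+\int_0^N\min\Big\{2^r,\frac N{kt}\Big\}\,dt=N+\frac Nk\big(1+\ln(k2^r)\big)=(1+o(1))N ,$$
because $r=o(\sqrt n)$ implies $k\to\infty$ and $r=o(k)$.

We bound the tail as in [20]. Put $\gamma=1/\ln n$ and $\tau=\gamma\beta2^{-r}$, so that $\tau\le\gamma w_j$ for all $j$. Then
$$\mathbb E\,e^{\tau T}=\prod_j\frac{w_j}{w_j-1+e^{-\tau}}\le\prod_j\frac1{1-\tau/w_j}\le\exp\frac{\tau\mu}{1-\gamma}.$$
By Markov's inequality, $T$ exceeds $\mu/(1-\gamma)+4\tau^{-1}\ln n$ with probability at most $n^{-4}$. The second term is $O(2^r\ln^2n)$. This is $o(N)$, since $N\ge((n-1)/r)^r\ge n^{r/2}$ for large $n$. ∎

**Proof of Lemma 7.1.** Put $t=\lceil(2m+50)/\lambda\rceil$ and $M=t+\lceil800t/\Delta^2\rceil$. Let $\mathbf Y_k$ be the sum of the $k-1$ operators that exchange copy $k$ with an earlier copy. This is a Jucys–Murphy element, and its eigenvalues are integers [21].

For $k=M,M-1,\dots,M-t+1$, measure the spectral projector $\Pi_k$ onto
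$$\mathbf Y_k\ge(k-1)(\lambda-\Delta/2),$$
and accept copy $k$ if the outcome is positive. Output the first $m$ accepted copies, or fail if there are fewer. Hamiltonian simulation and phase estimation implement all these measurements in polynomial time with total error at most $1/40$. We analyse the exact measurements.

Each $\Pi_k$ commutes with $\rho^{\otimes M}$. Averaged over the outcomes, the state therefore remains $\rho^{\otimes M}$ throughout. Imagine that at the end we test each of the $t$ examined copies with the projector $Q=|\phi\rangle\langle\phi|$. The number that pass is binomial with parameters $t$ and $\lambda$. By the Chernoff bound, it is below $m$ with probability at most $e^{-\lambda t/8}\le1/200$.

We next compare the acceptance of copy $k$ with the result of its test $Q_k$. Later measurements do not touch copy $k$, and $\rho^{\otimes k}$ commutes with both $\Pi_k$ and $Q_k$. The two results therefore disagree with probability
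$$\operatorname{tr}\big[\Pi_k\,\rho^{\otimes k}(1-Q_k)\big]+\operatorname{tr}\big[(1-\Pi_k)\,\rho^{\otimes k}Q_k\big].$$
This is the probability of a wrong decision when copy $k$ is prepared in an eigenvector $|e\rangle$ of $\rho$, chosen with probability equal to its eigenvalue $\lambda_e$. In the state $\rho^{\otimes(k-1)}\otimes|e\rangle\langle e|$ we have
$$\langle\mathbf Y_k\rangle=(k-1)\lambda_e,\qquad\langle\mathbf Y_k^2\rangle=(k-1)+(k-1)(k-2)\lambda_e^2 .$$
The variance is at most $k-1$, and the mean is at distance at least $(k-1)\Delta/2$ from the threshold, on the correct side. By Chebyshev's inequality, the probability of disagreement is at most $4/(\Delta^2(k-1))$. Summed over the $t$ examined copies, this is at most $1/200$.

With probability at least $99/100$, there are thus at least $m$ accepted copies and all of them pass their tests. The output has squared fidelity at least $99/100$ with $|\phi\rangle^{\otimes m}$, so the trace distance is at most $1/10$. Adding the implementation error gives $1/8$. ∎
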